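# A Short Proof of Generalization for Uniformly Meta-Stable Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Wang and Arora [2024]. It asserts that a $\bar\beta$-uniformly meta-stable algorithm, trained on $m$ tasks with $n$ examples each and a loss in $[0,M]$, has generalization gap $\mathcal O\big(\bar\beta\log(mn)\log(1/\delta)+M\sqrt{\log(1/\delta)/(mn)}\big)$. **As printed, the theorem is false**: a $0$-stable algorithm can have a gap of order $M/\sqrt m$ for every $n$. We give a short proof of a corrected theorem. The asserted bound holds for the population risk on the training tasks, even without the factor $\log(mn)$. For the transfer risk, it holds after adding one unavoidable between-task term. Up to constants, the corrected theorem recovers the printed bound at all parameter values where that bound is valid. The proof applies the Cauchy–Schwarz inequality to an explicit family of almost orthogonal vectors, and it invokes no concentration theorem.

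## 1 Introduction

A meta-learner uses data from several tasks to produce a learning rule for a task it has not yet seen. Its training error can mislead for two reasons: it sees finitely many examples from each task, and it sees finitely many tasks. A generalization bound has to account for both.

Wang and Arora [2024] proposed controlling the two effects through one parameter, the *uniform meta-stability* $\bar\beta$. Their Theorem 3.1 states that, with probability at least $1-\delta$, the transfer risk and the empirical risk satisfy

$$
L(\mathcal A(\mathbf S),\mu)\lesssim L(\mathcal A(\mathbf S),\mathbf S)+\bar\beta\log(mn)\log(1/\delta)+M\sqrt{\frac{\log(1/\delta)}{mn}}. \tag{1}
$$

Their argument is a two-index version of the dyadic decomposition of Bousquet et al. [2020]. Since (1) fails in general, we cannot prove it as written. Our contributions are the following.

1. We refute (1) and locate the faulty step in its proof (Proposition 3.1).

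2. We prove a corrected theorem with explicit constants and no factor $\log(mn)$ (Theorem 3.2). It implies (1) wherever (1) is valid (Corollary 4.1).

3. The proof consists of one deterministic lemma and one symmetrization (Appendix A). These two steps also prove the optimal single-task bound for uniformly stable algorithms. Table 1 compares them with the existing arguments.

| Proof | Extra logarithm | Ingredients |
|---|---|---|
| Bousquet et al. [2020] | Yes | Centering, dyadic partitions, McDiarmid, Marcinkiewicz–Zygmund, conversion of moments to tails |
| Nguyen-Cung and Nguyen [2026a] | No | Double centering, fixed points of a random map, Poincaré, McDiarmid, symmetrization with a correction term, conversion of moments to tails |
| Nguyen-Cung and Nguyen [2026b] | No | Double centering, Hoeffding decomposition, weak-type estimate, interpolation, duality |
| This paper | No | Cauchy–Schwarz, symmetrization, Jensen, Markov |

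Table 1: Routes from uniform stability to a high-probability bound. The second column records whether the stability term carries a logarithm of the sample size.

### 1.1 Related Work

**Algorithmic Stability Analysis.** The bounds of Bousquet and Elisseeff [2002] were sharpened by Feldman and Vondrák [2019] and by Bousquet et al. [2020]. Nguyen-Cung and Nguyen [2026a] removed the last logarithm of the sample size, so the logarithm-free rate is theirs. Matching lower bounds appear in Dewasurendra [2026] and in Nguyen-Cung and Nguyen [2026b], which also gives variance-sensitive and Hilbert-valued upper bounds. The three earlier works in Table 1 pass through general moment inequalities, which we neither use nor reprove.

The closest argument to ours is that of Nguyen-Cung and Nguyen [2026a]. They move to the Boolean cube using two copies of the sample, and they bound the mean of a product by counting fixed points of a random map. In their second-moment computation, points at Hamming distance $k$ in dimension $N$ contribute at most $(ck/N)^k$, which offsets $\binom Nk$. Our proof shares this outline and this summation, and Lemma A.1 is a counterpart of their product lemma. The new step is to read the product as a sum of squared coordinates of almost orthogonal vectors. The resulting inequality allows coefficients that are uncentered, of any size, and dependent on their own sign. It therefore applies directly to differences of losses, and the centering steps and auxiliary concentration estimates disappear.

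The remaining devices are classical. The last step of Lemma A.1 is the almost-orthogonal Bessel inequality of Bombieri [1971], a form of the Schur test. Ghost samples go back to Vapnik and Chervonenkis [1971], and we index them by signs as in Steinke and Zakynthinou [2020]. Self-normalized exponents of the kind we use appear in de la Peña [1999] and Bercu and Touati [2008].

**Theoretical Guarantees for Meta-Learning.** We work in the random-task model of Baxter [2000], whose stability analysis began with Maurer [2005]. Splitting the gap into a within-task part and a between-task part is standard; see, for example, Pentina and Lampert [2014]. For episodic training, Guan et al. [2022] showed that the rate $1/\sqrt m$ is nearly optimal, in agreement with our counterexample.

## 2 Problem Setup and Preliminaries

**Notation.** Write $[n]=\{1,\dots,n\}$. Logarithms are natural, and $\lesssim$ hides a universal constant. Algorithms are deterministic and all maps are measurable. The loss is $\ell:\mathcal W\times\mathcal Z\to[0,M]$, with $M>0$. For a distribution $\mathcal D$ on $\mathcal Z$ and a sample $\mathcal S=(z^1,\dots,z^n)$, put

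$$
L(w,\mathcal D)=\mathbb E_{z\sim\mathcal D}\,\ell(w,z),\qquad L(w,\mathcal S)=\frac1n\sum_{i=1}^n\ell(w,z^i).
$$

The pairs $(\mathcal D_j,\mathcal S_j)$, $j\in[m]$, are drawn independently, with $\mathcal D_j\sim\mu$ and then $\mathcal S_j\sim\mathcal D_j^n$. Let $\mathbf D=(\mathcal D_j)_{j\in[m]}$ and $\mathbf S=(\mathcal S_j)_{j\in[m]}$. A meta-learning algorithm maps the meta-sample $\mathbf S$ to a rule $\mathcal A(\mathbf S):\mathcal Z^n\to\mathcal W$. We compare three risks:

$$
\begin{aligned}
L(\mathcal A(\mathbf S),\mathbf S)&=\frac1m\sum_{j=1}^m L(\mathcal A(\mathbf S)(\mathcal S_j),\mathcal S_j) &&\text{(empirical multi-task risk)},\\
L(\mathcal A(\mathbf S),\mathbf D)&=\frac1m\sum_{j=1}^m L(\mathcal A(\mathbf S)(\mathcal S_j),\mathcal D_j) &&\text{(population multi-task risk)},\\
L(\mathcal A(\mathbf S),\mu)&=\mathbb E_{\mathcal D\sim\mu}\mathbb E_{\mathcal S\sim\mathcal D^n}L(\mathcal A(\mathbf S)(\mathcal S),\mathcal D) &&\text{(transfer risk)}.
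\end{aligned}
$$

The *generalization gap* is $L(\mathcal A(\mathbf S),\mu)-L(\mathcal A(\mathbf S),\mathbf S)$.

**Neighboring Samples.** Two samples are *neighbors* if they differ in at most one example. Two meta-samples are neighbors if they differ in the sample of at most one task. The replacement is arbitrary, as is usual for uniform stability and as in the stability lemmas of Wang and Arora [2024].

## 3 Uniform Meta-Stability

**Definition** (Wang and Arora [2024]). An algorithm $\mathcal A$ is *$\bar\beta$-uniformly meta-stable* if

$$
\big|\ell(\mathcal A(\mathbf S)(\mathcal S),z)-\ell(\mathcal A(\mathbf S')(\mathcal S'),z)\big|\le\bar\beta
$$

for all neighbors $\mathbf S,\mathbf S'$, all neighbors $\mathcal S,\mathcal S'$, and all $z\in\mathcal Z$.

This condition does not prevent some tasks from being harder than others, and more examples per task do not average out that variation.

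**Proposition 3.1.** For all $m,n\ge1$, there is a problem with loss in $[0,M]$ on which every algorithm is $0$-uniformly meta-stable and, for every $r\in[m]$,

$$
\mathbb P\left(L(\mathcal A(\mathbf S),\mu)-L(\mathcal A(\mathbf S),\mathbf S)\ge\frac M6\sqrt{\frac rm}\right)>e^{-3r}.
$$

Taking $r=1$, $\delta=e^{-3}$ and $n$ large contradicts (1). Allowing a constant factor on the empirical risk does not help, nor does assuming that all tasks are identical (Remark A.3).

The faulty step is Equation (2) in the proof of Theorem B.3 of Wang and Arora [2024]. It bounds a sum of $mn$ conditional expectations as if they were independent. However, the $n$ terms belonging to one task depend on a common variable and can all be equal.

To state the correction, call $\tau$ a *task spread* if, for each $\mathbf S$, the values $L(\mathcal A(\mathbf S)(\mathcal S),\mathcal D)$ lie in an interval of length $\tau$ as $(\mathcal D,\mathcal S)$ ranges over a fixed set of probability one. The choice $\tau=M$ is always available, so this adds no assumption.

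**Theorem 3.2.** Let $\mathcal A$ be $\bar\beta$-uniformly meta-stable, with loss in $[0,M]$ and task spread $\tau$. For $\delta\in(0,1)$, each of the following holds with probability at least $1-\delta$:

$$
L(\mathcal A(\mathbf S),\mathbf D)\le L(\mathcal A(\mathbf S),\mathbf S)+2e\bar\beta\log\frac2\delta+M\sqrt{\frac{2\log(2/\delta)}{mn}}, \tag{2}
$$

$$
L(\mathcal A(\mathbf S),\mu)\le L(\mathcal A(\mathbf S),\mathbf S)+4e\bar\beta\log\frac4\delta+M\sqrt{\frac{2\log(4/\delta)}{mn}}+\tau\sqrt{\frac{2\log(4/\delta)}{m}}. \tag{3}
$$

Thus the rate $1/\sqrt{mn}$ is correct on the training tasks. It also holds for the transfer risk whenever $\tau\lesssim M/\sqrt n$.

## 4 Bounding Transfer Risk

We now examine the extra term in (3), first in the worst case and then for favorable task distributions.

### 4.1 Arbitrary Task Distributions

The correction loses nothing at parameter values where (1) is true.

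**Corollary 4.1.** Fix $m,n,M,\bar\beta$ and $\delta\le e^{-3}$. Suppose that, for every problem and algorithm with these parameters, the gap is at most $\varepsilon$ with probability at least $1-\delta$. Let $U$ be the sum of the three error terms in (3), with $\tau=M$. Then

$$
\min\{M,U\}\lesssim\bar\beta\log(1/\delta)+\varepsilon .
$$

The gap never exceeds $M$, so Theorem 3.2 bounds it by $\min\{M,U\}$. If (1) is valid at given parameters, with $mn\ge2$ and $\delta\le e^{-3}$, we may take $\varepsilon$ to be its error term. Theorem 3.2 then yields (1) at those parameters, up to a universal factor.

### 4.2 Task Distributions with Small Variance

A few unusual tasks can make $\tau$ large. The same argument lets us use instead

$$
\sigma^2=\sup_{\mathbf S}\ \operatorname{Var}_{\mathcal D\sim\mu,\ \mathcal S\sim\mathcal D^n}\big[L(\mathcal A(\mathbf S)(\mathcal S),\mathcal D)\big].
$$

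**Theorem 4.2.** Let $\mathcal A$ be $\bar\beta$-uniformly meta-stable, with loss in $[0,M]$. Let $\delta\in(0,1)$ and $t=\log(6/\delta)$. With probability at least $1-\delta$,

$$
L(\mathcal A(\mathbf S),\mu)\le L(\mathcal A(\mathbf S),\mathbf S)+10e\bar\beta t+M\sqrt{\frac{2t}{mn}}+\sigma\sqrt{\frac{8t}{m}}+\frac{2Mt}{m}.
$$

This is a meta-learning counterpart of the variance bound of Nguyen-Cung and Nguyen [2026b].

## 5 Implications of the Generalization Bounds

**Proximal Meta-Learning.** The loss in Proposition 3.1 does not depend on $w$, so it is convex, $0$-Lipschitz and $0$-smooth. Hence Theorems 4.2, 4.4 and 4.6 of Wang and Arora [2024], which specialize (1) to proximal algorithms, also need a between-task term.

For convex losses they report $\bar\beta=\mathcal O(1/m+1/n)$. For any algorithm with this stability, and for fixed $M$ and $\delta$, our Theorem 4.2 gives a gap of

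$$
\mathcal O\left(\frac1m+\frac1n+\frac1{\sqrt{mn}}+\frac{\sigma}{\sqrt m}\right).
$$

Their stated rate follows when $\sigma=\mathcal O(1/\sqrt m+1/\sqrt n)$.

**Single-Task Learning.** Consider a $\beta$-uniformly stable algorithm $A$ trained on $N$ i.i.d. examples. Theorem A.2, with $f_i(s,z)=\ell(A(s),z)$, bounds its gap by $2e\beta\log(2/\delta)+M\sqrt{2\log(2/\delta)/N}$ with probability at least $1-\delta$. This recovers the rate of Nguyen-Cung and Nguyen [2026a].

## 6 Conclusion

Uniform meta-stability gives a sampling error of order $1/\sqrt{mn}$ on the training tasks. Transfer to a new task costs a further term, of order $1/\sqrt m$ in the worst case. Both upper bounds follow from one elementary inequality on the cube. That inequality uses worst-case sensitivity, and it would be useful to know whether it has an analogue for algorithms that are stable only with high probability.

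# Supplementary Material

## A Missing Proofs of Section 3

Theorem 3.2 rests on the following lemma. When the $a_i$ are constant, the vectors in its proof form an orthonormal basis and $W=1$. When the $a_i$ vary slowly, the vectors remain almost orthogonal.

**Lemma A.1.** Let $a_1,\dots,a_N:\{-1,1\}^N\to\mathbb R$. Suppose that flipping any one sign changes each $a_i$ by at most $1/(eN)$. Then

$$
W:=2^{-N}\sum_{x\in\{-1,1\}^N}\ \prod_{i=1}^N\frac{e^{x_ia_i(x)}}{\cosh a_i(x)}\le2 .
$$

*Proof of Lemma A.1.* The function $\phi(s)=\arctan(e^{-s})$ satisfies

$$
\cos^2\phi(s)=\frac{e^{s}}{2\cosh s},\qquad \sin^2\phi(s)=\frac{e^{-s}}{2\cosh s},\qquad|\phi'(s)|=\frac1{2\cosh s}\le\frac12 .
$$

Define angles and unit vectors by

$$
\theta_i(x)=\phi(a_i(x))+\frac\pi2\,\mathbb 1\{x_i=-1\},\qquad v_x=\bigotimes_{i=1}^N\big(\cos\theta_i(x),\ \sin\theta_i(x)\big)\in\mathbb R^{2^N}.
$$

The first coordinate of $v_x$ is $c_x=\prod_i\cos\theta_i(x)$. The identities for $\phi$ give $W=\sum_xc_x^2$.

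Suppose that $x$ and $y$ differ in $k\ge1$ positions. At each such position $i$,

$$
|\cos(\theta_i(x)-\theta_i(y))|=\big|\sin\big(\phi(a_i(x))-\phi(a_i(y))\big)\big|\le\frac12|a_i(x)-a_i(y)|\le\frac{k}{2eN}.
$$

Now $\langle v_x,v_y\rangle=\prod_i\cos(\theta_i(x)-\theta_i(y))$, and the other factors have absolute value at most one. Since $\binom Nk\le(eN/k)^k$, every $x$ satisfies

$$
\sum_y|\langle v_x,v_y\rangle|\le1+\sum_{k=1}^N\binom Nk\Big(\frac k{2eN}\Big)^k\le\sum_{k\ge0}2^{-k}=2 .
$$

Finally, $W$ is the first coordinate of $\sum_xc_xv_x$. Using $|c_xc_y|\le(c_x^2+c_y^2)/2$, we get

$$
W^2\le\Big\|\sum_xc_xv_x\Big\|^2\le\sum_xc_x^2\sum_y|\langle v_x,v_y\rangle|\le2W. \qquad\square
$$

Symmetrization turns the lemma into a tail bound.

**Theorem A.2.** Let $X=(X_1,\dots,X_N)$ have independent coordinates, and let $X'$ be an independent copy of $X$. Let $f_1,\dots,f_N$ be bounded real functions such that, for all $i,s,z,z'$:

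1. $|f_i(s,z)-f_i(s',z)|\le\beta$ whenever $s'$ differs from $s$ in one coordinate;
2. $|f_i(s,z)-f_i(s,z')|\le B$.

Put $\Delta_i=f_i(X,X_i')-f_i(X,X_i)$ and $\Gamma=\sum_i\mathbb E[\Delta_i\mid X]$. For every $t>0$, with probability at least $1-2e^{-t}$,

$$
\frac\Gamma N\le2e\beta t+B\sqrt{\frac{2t}N}.
$$

*Proof of Theorem A.2.* Fix $\lambda>0$ with $1/\lambda\ge2eN\beta$. Take independent copies $X^{+},X^{-}$ of $X$. For $x\in\{-1,1\}^N$, let $X^x=(X_1^{x_1},\dots,X_N^{x_N})$ and

$$
a_i(x)=\lambda\big(f_i(X^x,X_i^-)-f_i(X^x,X_i^+)\big).
$$

Flipping any sign, including the $i$-th, alters one coordinate of $X^x$ and leaves the second arguments unchanged. It therefore changes $a_i$ by at most $2\lambda\beta\le1/(eN)$. By Lemma A.1 and $\cosh a\le e^{a^2/2}$, every realization of $(X^+,X^-)$ satisfies

$$
2^{-N}\sum_x\exp\Big(\sum_ix_ia_i(x)-\frac12\sum_ia_i(x)^2\Big)\le2 .
$$

For each fixed $x$, the pair $(X^x,X^{-x})$ has the law of $(X,X')$, and

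$$
x_ia_i(x)=\lambda\big(f_i(X^x,X_i^{-x_i})-f_i(X^x,X_i^{x_i})\big).
$$

Thus the vector $(x_ia_i(x))_i$ has the law of $(\lambda\Delta_i)_i$. Taking expectations gives

$$
\mathbb E\exp\Big(\lambda\sum_i\Delta_i-\frac{\lambda^2}2\sum_i\Delta_i^2\Big)\le2 .
$$

By Jensen's inequality, the bound persists when the exponent is replaced by its conditional expectation given $X$. Markov's inequality then shows that, with probability at least $1-2e^{-t}$,

$$
\Gamma\le\frac t\lambda+\frac\lambda2\sum_i\mathbb E[\Delta_i^2\mid X]. \tag{4}
$$

The last sum is at most $NB^2$. If $B>0$, choosing $1/\lambda=2eN\beta+B\sqrt{N/(2t)}$ gives $\Gamma\le2eN\beta t+B\sqrt{2Nt}$. If $B=0$, then $\Gamma=0$. $\square$

The main theorem follows by applying this bound once to the examples and once to the tasks.

*Proof of Theorem 3.2.* First condition on $\mathbf D$. The $N=mn$ examples in $\mathbf S$ are then independent. For the example with index $(j,i)$, take

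$$
f_{j,i}(\mathbf S,z)=\ell(\mathcal A(\mathbf S)(\mathcal S_j),z).
$$

Changing one example replaces both $\mathbf S$ and $\mathcal S_j$ by neighbors. So Theorem A.2 applies with $\beta=\bar\beta$ and $B=M$. With probability at least $1-2e^{-t}$, conditionally on $\mathbf D$ and hence also unconditionally,

$$
L(\mathcal A(\mathbf S),\mathbf D)-L(\mathcal A(\mathbf S),\mathbf S)=\frac{\Gamma}{mn}\le2e\bar\beta t+M\sqrt{\frac{2t}{mn}}. \tag{5}
$$

Setting $t=\log(2/\delta)$ proves (2).

Next take the $N=m$ independent pairs $X_j=(\mathcal D_j,\mathcal S_j)$, with values in the probability-one set that defines $\tau$. Let every $f_j$ equal

$$
f\big(X,(\mathcal D,\mathcal S)\big)=L(\mathcal A(\mathbf S)(\mathcal S),\mathcal D). \tag{6}
$$

Changing one coordinate of $X$ replaces $\mathbf S$ by a neighbor. So Theorem A.2 applies with $\beta=\bar\beta$ and $B=\tau$. With probability at least $1-2e^{-t}$,

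$$
L(\mathcal A(\mathbf S),\mu)-L(\mathcal A(\mathbf S),\mathbf D)=\frac\Gamma m\le2e\bar\beta t+\tau\sqrt{\frac{2t}m}.
$$

Adding this to (5), with $t=\log(4/\delta)$ and a union bound, proves (3). $\square$

We turn to the counterexample.

*Proof of Proposition 3.1.* Let $\mathcal Z=\{-1,1\}$ and $\ell(w,z)=M(1-z)/2$. The loss does not depend on $w$, so every algorithm is $0$-uniformly meta-stable. Let $\mu$ be uniform on the two point masses. Then $\mathcal S_j$ consists of $n$ copies of a uniform sign $\epsilon_j$, and these signs are independent. The transfer risk is $M/2$, and the gap is $\frac M{2m}\sum_j\epsilon_j$.

A sum $R_k$ of $k$ independent uniform signs has $\mathbb ER_k^2=k$ and $\mathbb ER_k^4\le3k^2$. By Cauchy–Schwarz,

$$
\frac{3k}4\le\mathbb E\big[R_k^2\,\mathbb 1\{R_k^2\ge k/4\}\big]\le\sqrt{3k^2\,\mathbb P(R_k^2\ge k/4)} .
$$

By symmetry, it follows that

$$
\mathbb P\big(R_k\ge\sqrt k/2\big)\ge\frac3{32}>e^{-3}. \tag{7}
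$$

Split $[m]$ into $r$ blocks, each of size at least $\lfloor m/r\rfloor\ge m/(2r)$. With probability greater than $e^{-3r}$, the event in (7) occurs in every block. In that case $\sum_j\epsilon_j\ge\sqrt{mr/8}$, and the gap is at least $M\sqrt{r/(32m)}\ge\frac M6\sqrt{r/m}$. $\square$

**Remark A.3.** Two natural weakenings of (1) also fail.

*A constant factor on the empirical risk.* In the example above, the empirical risk is zero with probability $2^{-m}$, while the transfer risk is $M/2$. Fix $m$ and $\delta<2^{-m}$. On this event, the entire right side of (1) tends to zero as $n\to\infty$.

*Identical tasks.* Let the only task be the uniform distribution on $\{-1,1\}$. Take $m=1$, $\mathcal W=[0,M]$ and $\ell(w,z)=w$. Let $\mathcal A(\mathbf S)(\mathcal S)$ be $M/2+Mn^{-1/2}\sum_iz^i$, clipped to $[0,M]$. We may take $\bar\beta=2M/\sqrt n$, so the error terms in (1) tend to zero as $n\to\infty$. However, the transfer risk is $M/2$ by symmetry, and by (7) the empirical risk is zero with probability at least $3/32$. This is why $\tau$ and $\sigma$ measure variation in $\mathcal S$ as well as in $\mathcal D$.

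## B Missing Proofs of Section 4

*Proof of Corollary 4.1.* Let $u=\log(1/\delta)\ge3$ and $r=\min\{m,\lfloor u/3\rfloor\}$. Then $r\in[m]$ and $e^{-3r}\ge\delta$. A $0$-uniformly meta-stable algorithm is also $\bar\beta$-uniformly meta-stable, so Proposition 3.1 forces

$$
\varepsilon\ge\frac M6\sqrt{\frac rm}\gtrsim M\min\Big\{1,\sqrt{\frac um}\Big\}.
$$

On the other hand, $U\lesssim\bar\beta u+M\sqrt{u/m}$. Hence

$$
\min\{M,U\}\lesssim\bar\beta u+M\min\Big\{1,\sqrt{\frac um}\Big\}\lesssim\bar\beta u+\varepsilon. \qquad\square
$$

*Proof of Theorem 4.2.* Take $X$ and $f$ as in (6), so that $\Gamma/m=L(\mathcal A(\mathbf S),\mu)-L(\mathcal A(\mathbf S),\mathbf D)$. Define

$$
h(s,z)=f(s,z)-\mathbb Ef(s,X_1'),\qquad Q=\sum_jh(X,X_j)^2,\qquad V=\sum_j\mathbb E[h(X,X_j')^2\mid X].
$$

Then $|h|\le M$ and $V\le m\sigma^2$. Changing one coordinate of $s$ changes $h$ by at most $2\bar\beta$, and hence changes $h^2/M$ by at most $4\bar\beta$. Set

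$$
\frac1\lambda=8em\bar\beta+M+\sigma\sqrt{\frac{2m}t}.
$$

This $\lambda$ is admissible in (4) for both $f$ and $-h^2/M$. For $f$, the sum of conditional second moments in (4) equals $Q+V$. For $-h^2/M$ it is at most $Q+V$, because $(p^2-q^2)^2\le M^2(p^2+q^2)$ whenever $|p|,|q|\le M$. So with probability at least $1-4e^{-t}$,

$$
\Gamma\le\frac t\lambda+\frac\lambda2(Q+V)\qquad\text{and}\qquad\frac{Q-V}M\le\frac t\lambda+\frac\lambda2(Q+V).
$$

Since $\lambda M\le1$, the second inequality gives $Q\le3V+2Mt/\lambda$. Substituting into the first,

$$
\Gamma\le\frac t\lambda+2\lambda m\sigma^2+Mt\le8em\bar\beta t+2Mt+\sigma\sqrt{8mt}.
$$

Divide by $m$ and add (5). The total failure probability is at most $6e^{-t}=\delta$. $\square$
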